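\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\blk}[1]{\langle #1\rangle}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sca}{\mathfrak{s}}

\title{Sharp asymptotics and sparsity thresholds for the firing covariances of stable neuronal networks with community structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the firing model of Coelho, Figueiredo, Iacobelli, Ost and Pinto, in which $n$ neurons interact through a weighted, directed stochastic block model with a fixed number of communities. For dense and weakly coupled networks, they approximated the firing covariances in max norm with error $O(\sqrt{\log(n)/n^3})$. We determine the true size of the error in a wider setting. The degrees are of order $d$, where $d=n$ or $n^{\varepsilon}\le d=o(n)$. In place of weak coupling, we assume that the mean-field map has an interior, linearly stable and globally attracting fixed point.

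Fix a lag $t\ne1$ and let $\tau=\max(t,2)$. (i) If $d^\tau\gg n\log n$, the $t$-lagged covariance (its off-diagonal part if $t=0$) is approximated by a deterministic block matrix. We compute the leading constant of the error and show that no other block matrix improves it. (ii) If $d^\tau=O(n\log n)$ and the interactions have positive variance in every block, we find the error up to a constant factor. For such interactions, block approximation with error $o(1/n)$ is possible if and only if $d^\tau\gg n\log n$. We also compute the leading constants for the firing rates and for the one-lag covariance, whose approximation is random.
\end{abstract}

\section{Introduction}
\subsection{Model and problem statement}

This paper concerns a model of $n$ spiking neurons divided into $k$ communities, introduced in \cite{CFIOP}. First a random matrix $B$ with independent entries is drawn. The entry $B_{ij}$ is the weight of the edge from $j$ to $i$, and its law depends only on the communities of $i$ and $j$. Edges are present with probabilities of order $d/n$ and have weights of order $1/d$, of either sign. The networks of \cite{CFIOP} correspond to $d=n$.

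Given $B$, the spikes form a stationary Markov chain $(X_t)$ on $\{0,1\}^n$. A neuron $i$ of community $a$ fires at time $t$ with probability $\lambda_a+(BX_{t-1})_i$, truncated to $[0,1]$. The vector $m$ of firing rates and the $t$-lagged covariance matrices $\Sigma^{(t)}$ are functions of $B$. The community structure contributes a term of order $1/n$ to each covariance.

\emph{Problem statement.} Exactly how far are these statistics from their community-level approximations? How sparse can the network be before the fluctuations of individual covariances reach the order $1/n$?

\subsection{Overview of the main results}

Theorems 3.1--3.3 of \cite{CFIOP} give upper bounds of order $\sqrt{\log(n)/n}$ for the rates and $\sqrt{\log(n)/n^3}$ for the covariances. They assume that $d=n$ and that the mean total absolute input $M$ of a neuron is below $\lambda\wedge(1-\lambda)$. Their approximation of $\Sigma^{(t)}$ is random for all $t\geq1$.

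We allow $d=n$ or $n^\varepsilon\le d=o(n)$, and assume the stability condition (S) of Section \ref{sec:fixed}. This condition involves only the mean signed interactions, so $M$ may be arbitrarily large. Fix $t\neq1$ and put $\tau=t\vee2$. Let $\Err_t$ be the max-norm distance from $\Sigma^{(t)}$ to an explicit \emph{deterministic} block matrix, the diagonal being ignored if $t=0$. When $d^\tau\gg n\log n$, Theorem \ref{thm:above} gives, to leading order,
\[
\Err_t\approx\sqrt{2\log n}\ \max_{a,b\in[k]}\Phi\Big(\frac{\kappa_1}{n\sqrt d},\frac{\kappa_2}{n\sqrt d},\frac{\kappa_3}{\sqrt{nd^\tau}}\Big).
\]
Here $\kappa_1,\kappa_2,\kappa_3$ are explicit constants depending on $(t,a,b)$, and
\begin{equation}\label{eq:Phi}
\Phi(\sigma):=\max\big\{\sigma_1x_1+\sigma_2x_2+\sigma_3x_3:\ x_1^2\le1,\ x_2^2\le1,\ x_1^2+x_2^2+x_3^2\le2\big\}.
\end{equation}
When $d^\tau=O(n\log n)$ and the interactions have positive variance in every block, Theorem \ref{thm:below} gives
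\[
\Err_t\asymp \frac{\log n}{d^\tau\log(2+nd^{-\tau}\log n)}.
\]
Both statements remain true for the best block approximation chosen with knowledge of $B$. Together they locate the threshold for lag $t$ at $d=(n\log n)^{1/\tau}$. Theorems \ref{thm:mean} and \ref{thm:one} give the leading constants for the rates and for $t=1$. Unlike the bounds of \cite{CFIOP}, all our statements are asymptotic in $n$.

The proofs have three steps. We first show that the stationary chain almost never feels the truncation. We then expand $\Sigma^{(t)}_{ij}$ and find three fluctuating terms: one attached to $i$, one attached to $j$, and a signed sum over chains of $\tau$ edges joining $i$ and $j$. Finally, we study the extremes of their sum. The three constraints in \eqref{eq:Phi} reflect the $n$ choices of $i$, the $n$ choices of $j$ and the $n^2$ choices of the pair.

\subsection{Related work}

The model, the matrices $W$ and $\Psi$ below, and the approximations at lags $0$ and $1$ come from \cite{CFIOP}. The rate $\sqrt{\log(n)/n^3}$ was obtained earlier by Chevallier and Ost \cite[Theorem 2.1]{CO} for the one-lag covariance on a dense Erd\H{o}s--R\'enyi graph. Both \cite{CO} and \cite{CLO} leave sparse graphs open, and \cite{CLO} computes the spatial variance of the firing rates in the dense case. For other autoregressions on block models, \cite{KMCC} proves mean-field bounds on dense graphs, and \cite{MACLS} studies spectral clustering from the sample covariance.

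Expanding covariances in paths is a familiar idea in neuroscience; see \cite{Pernice}. The mean and variance of the covariances across pairs of neurons have been computed for linear networks by methods of statistical physics \cite{DDH,LHD}. Our concern is the largest deviation over all pairs.

The threshold $n\log n$ is known for unweighted path counts in $G(n,p)$, by work of Spencer \cite{Spencer} and \v{S}ileikis and Warnke \cite{SW}. Limit laws for maximal path counts appear in \cite{VZ}. The edge count in Lemma \ref{lem:walks} is a version of the balancedness of rooted paths used in that literature. Covariances involve signed walks of all lengths, with coefficients that depend on the graph, so those results do not apply directly. The variational problem \eqref{eq:Phi} is of the type found by Bolthausen and Kistler \cite{BK} for nonhierarchical random energy models, and our second moment argument follows the usual pattern for such models. High moment bounds for powers of a centered sparse matrix are standard in random matrix theory; see \cite{EKYY}.

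\subsection{Outline of the paper}

Section \ref{sec:model} treats a fixed interaction matrix. Section \ref{sec:random} introduces the random environment, states the main results and gives a consequence for identifiability. The proofs are in the appendices.

\section{The firing model with communities}\label{sec:model}
\subsection{The model on a fixed environment}\label{sec:fixed}

Let $C_1,\dots,C_k$ partition $[n]$, with $|C_a|=\alpha_an$, where $k$ and the $\alpha_a>0$ are fixed. For $f\in\mathbb R^k$ and $Q\in\mathbb R^{k\times k}$, write
\[
\hat f:=\sum_{a}f_a\one_{C_a},\qquad \blk{Q}:=\frac1n\sum_{a,b}Q_{ab}\one_{C_a}\one_{C_b}^\top .
\]
Let $\cl$ denote coordinatewise truncation to $[0,1]$. Fix $\lambda\in\mathbb R^k$ and an $n\times n$ matrix $B$, which is $A^\top$ in the notation of \cite{CFIOP}. Given $X_{t-1}=x$, the coordinates of $X_t$ are independent Bernoulli variables with mean vector $\phi(x):=\cl(\hat\lambda+Bx)$. For a stationary version of the chain, put
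\[
m:=\Ex_B[X_0],\qquad v_i:=m_i(1-m_i),\qquad \Sigma^{(t)}:=\Ex_B[X_tX_0^\top]-mm^\top .
\]
We compare $B$ with a block matrix $\Bb:=\blk{W\diag(\alpha)^{-1}}$, where $W\in\mathbb R^{k\times k}$ is fixed, and write $\Delta:=B-\Bb$. The following condition is assumed throughout.
\begin{itemize}
\item[(S)] The spectral radius of $W$ satisfies $\rho(W)<1$. The map $F(x):=\cl(\lambda+Wx)$ has a fixed point $z\in(0,1)^k$, and its iterates converge to $z$ from every $x\in[0,1]^k$.
\end{itemize}
By the contraction principle, (S) holds if $\|W\|_\infty<1$ and $(I-W)^{-1}\lambda\in(0,1)^k$.

\medskip
\emph{General notation.} For matrices, $\|\cdot\|_2$ is the operator norm, $\|\cdot\|_\infty$ the largest absolute row sum, and $\|\cdot\|_{\max}$ the largest absolute entry. The map $d_0$ sets the diagonal to zero. The constants $K<\infty$ and $\theta\in(0,1)$ do not depend on $n$ and may increase from line to line.

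\subsection{An auxiliary result}

Fix $\gamma\in(0,1/2]$ and $K_0<\infty$. We call $B$ \emph{admissible} if
\[
\|\Delta\|_2\vee\|\Delta\hat z\|_\infty\le n^{-\gamma},\qquad \|\Delta\|_\infty\vee\|\Delta^\top\|_\infty\le K_0 .
\]
For such $B$ the truncation may be active on many configurations. Nevertheless, the formulas of the linear model remain almost exact.

\begin{proposition}\label{prop:fixed}
Assume (S). For all large $n$ and all admissible $B$, the following hold.
\begin{itemize}
\item[(i)] For all $r\ge0$, the norms $\|B^r\|_2$, $\|B^r\|_\infty$, $\|\Delta^r\|_\infty$ and $\|(\Delta^\top)^r\|_\infty$ are at most $K\theta^r$.
\item[(ii)] The invariant measure is unique. Up to entrywise errors $O(e^{-n^{\gamma/2}})$, uniformly in $t\geq0$,
\[
m=(I-B)^{-1}\hat\lambda,\qquad \Sigma^{(t)}=\sum_{s\ge0}B^{t+s}D(B^s)^\top,
\]
where $D$ is diagonal and $|D_{ii}-v_i|\le K(n^{-1}+\|\Delta\|_2^2)$.
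\end{itemize}
\end{proposition}

The proof is given in Appendix \ref{app:fixed}.

\section{The model on a random environment}\label{sec:random}

Fix $\varepsilon\in(0,1)$ and suppose that either $d=n$ or $n^\varepsilon\le d=o(n)$. Put $\iota:=\lim d/n\in\{0,1\}$. For $a,b\in[k]$, fix $p_{ab}\ge0$ with $p_{ab}d/n\le1$, and a compactly supported law $\nu_{ab}$ on $\mathbb R$. Let $B_{ij}=w_{ij}/d$, where the $w_{ij}$ are independent. For $(i,j)\in C_a\times C_b$, the variable $w_{ij}$ is drawn from $\nu_{ab}$ with probability $p_{ab}d/n$ and is zero otherwise. Set
\[
W_{ab}:=\alpha_bp_{ab}\int w\,d\nu_{ab},\qquad
S_{ab}:=\alpha_b\Big(p_{ab}\int w^2d\nu_{ab}-\iota\Big(p_{ab}\int w\,d\nu_{ab}\Big)^2\Big).
\]
Then $\Ex B=\Bb$ and $\Var(B_{ij})=(S_{ab}+o(1))/(\alpha_bnd)$. If a realization of $B$ has several invariant measures, any of them may be used.

The model of \cite{CFIOP} has $d=n$, a constant $\lambda$, and two-point laws $\nu_{ab}$ giving probability $\beta$ to the positive weight. There $\|W\|_\infty=|2\beta-1|M$. Hence (S) follows from their assumption $M<\lambda\wedge(1-\lambda)$, and already from $|2\beta-1|M<\lambda\wedge(1-\lambda)$.

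\subsection{Main results}

All results below are stated for this environment. ``With high probability'' means with probability tending to one. For $f\in\mathbb R^k$, let $[f]_a:=(\sum_cS_{ac}f_c^2)^{1/2}$.

\begin{theorem}\label{thm:mean}
Assume (S), and let $\xi_a:=z_a(1-z_a)$. Then, in probability,
\[
\sqrt{\frac d{2\log n}}\,\|m-\hat z\|_\infty\to\max_a\,[z]_a,\qquad
\sqrt{\frac d{2\log n}}\,\|v-\hat\xi\|_\infty\to\max_a|1-2z_a|\,[z]_a .
\]
\end{theorem}

\begin{remark}
This shows that the factor $\alpha_{\min}$ in the explicit constant of \cite[Theorem 3.1]{CFIOP} cannot be correct for very unbalanced communities. The application of Hoeffding's inequality there gives $\max_a\alpha_a$. The rate is not affected.
\end{remark}

We turn to the covariances. Let $\Vb:=\diag(\hat\xi)$ and $\Lambda:=\diag(\xi_a/\alpha_a)$, and define
\[
\Psi:=\sum_{s\ge1}W^s\Lambda(W^s)^\top,\qquad \Gamma^{(0)}:=\Psi,\qquad \Gamma^{(t)}:=W^t(\Lambda+\Psi)\ \ (t\ge1),\qquad \Gamma^{(-1)}:=(\Gamma^{(1)})^\top .
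\]
Given a lag $t$ and a block $(a,b)$, define $f,g,h\in\mathbb R^k$ by
\[
f_c:=\Gamma^{(t-1)}_{cb},\qquad g_c:=\Gamma^{(t+1)}_{ac}+1_{\{t\ge2\}}\frac{(W^t)_{ab}}{\alpha_b}(1-2z_b)z_c,\qquad h_c:=1_{\{t\ge2\}}\frac{(W^{t-1})_{ac}}{\alpha_c}\xi_b .
\]
For $t\neq 1$, let $\kappa_1,\kappa_2,\kappa_3\geq0$ be given by
\[
\kappa_1=[f]_a,\qquad \kappa_2^2=[g]_b^2+\sum_c\frac{\alpha_c}{\alpha_b}S_{cb}h_c^2,\qquad
\kappa_3^2=\begin{cases}\sum_cS_{ac}S_{bc}\xi_c^2/\alpha_c,&t=0,\\ (S^t)_{ab}\xi_b^2/\alpha_b,&t\ge2.\end{cases}
\]
Finally, put $\tau:=t\vee2$ and
\[
\Err_t:=\|\Sigma^{(t)}-\blk{\Gamma^{(t)}}\|_{\max},\qquad \Err_t^*:=\min_{Q\in\mathbb R^{k\times k}}\|\Sigma^{(t)}-\blk Q\|_{\max},\qquad \sca_t:=\frac1{n\sqrt d}+\frac1{\sqrt{nd^\tau}},
\]
where diagonal entries are ignored if $t=0$.

\begin{theorem}\label{thm:above}
Assume (S), fix $t\ne1$, and suppose that $d^\tau/(n\log n)\to\infty$. Then each of $\Err_t$ and $\Err_t^*$ equals
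\[
\sqrt{2\log n}\,\Big(\max_{a,b}\Phi\Big(\frac{\kappa_1}{n\sqrt d},\frac{\kappa_2}{n\sqrt d},\frac{\kappa_3}{\sqrt{nd^\tau}}\Big)+o_{\Pb}(\sca_t)\Big).
\]
\end{theorem}

The function $\Phi$ is explicit. With $\sigma_*=\sigma_1\vee\sigma_2$, it equals $\sqrt2\,\|\sigma\|_2$ if $2\sigma_*^2\le\|\sigma\|_2^2$, and $\sigma_*+(\|\sigma\|_2^2-\sigma_*^2)^{1/2}$ otherwise. In particular, the leading term in Theorem \ref{thm:above} is
\[
2\max_{a,b}\kappa_3\sqrt{\frac{\log n}{nd^\tau}}\quad\text{if }d^{\tau-1}\ll n,\qquad
\max_{a,b}(\kappa_1+\kappa_2)\sqrt{\frac{2\log n}{n^2d}}\quad\text{if }d^{\tau-1}\gg n .
\]
The proof also gives a bound for all large lags at once.

\begin{corollary}\label{cor:all}
Assume (S), fix $t_0\ge2$, and suppose that $d^{t_0}/(n\log n)\to\infty$. There are $K$ and $\theta<1$ such that, with high probability,
\[
\Err_t\le K\theta^t\sca_{t_0}\sqrt{\log n}+Ke^{-n^{\varepsilon/6}}\qquad\text{for all }t\ge t_0 .
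\]
\end{corollary}

The next theorem covers the remaining degrees.

\begin{theorem}\label{thm:below}
Assume (S) and that all entries of $S$ are positive. Fix $t\ne1$ and suppose that $d^\tau=O(n\log n)$. There is $K$ such that, with high probability,
\[
\frac{\ell}{Kd^\tau}\le\Err_t^*\le\Err_t\le\frac{K\ell}{d^\tau},\qquad \ell:=\frac{\log n}{\log(2+nd^{-\tau}\log n)} .
\]
\end{theorem}

In Theorem \ref{thm:above} we have $n\sca_t\sqrt{\log n}\to0$, whereas in Theorem \ref{thm:below} the quantity $n\ell d^{-\tau}$ stays away from zero. Passing to subsequences gives the threshold.

\begin{corollary}\label{cor:threshold}
Assume (S) and that all entries of $S$ are positive, and fix $t\ne1$. Each of $n\Err_t$ and $n\Err^*_t$ tends to zero in probability if and only if $d^\tau/(n\log n)\to\infty$.
\end{corollary}

At lag one, single edges contribute to the leading term, and we keep the random approximation of \cite{CFIOP}. Let $\Omega_{ab}$ be the support of the law of $w_{ij}$ on $C_a\times C_b$. It does not depend on $n$ when $n$ is large.

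\begin{theorem}\label{thm:one}
Assume (S), and let $f,g$ correspond to $t=1$ and the block $(a,b)$. Then, in probability,
\[
\sqrt{\frac{d^3}{2\log n}}\,\big\|\Sigma^{(1)}-B\Vb-\blk{W\Psi}\big\|_{\max}\to\max_{a,b}\max_{w\in\Omega_{ab}}\Big(\iota[f]_a+\big[\iota g+w(1-2z_b)z\big]_b\Big).
\]
\end{theorem}

Suppose that $d=n$, that all entries of $S$ are positive and that $W$ is not nilpotent. Since $\Lambda+\Psi$ is positive definite, for every $t$ some block has $[f]_a>0$. The rate $\sqrt{\log(n)/n^3}$ is then exact for our approximation at every fixed lag.

\subsection{Consequences for community identifiability}

Suppose that $k\geq2$ and that $W$ is invertible. For $t\geq 2$ the matrix $\Gamma^{(t)}$ is then invertible, so the smallest distance $\delta_t$ between two of its rows, in supremum norm, is positive. If $d^t\gg n\log n$, Theorem \ref{thm:above} gives $n\Err_t<\delta_t/4$ with high probability. On this event, $i$ and $i'$ belong to the same community exactly when
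\[
n\max_j\big|\Sigma^{(t)}_{ij}-\Sigma^{(t)}_{i'j}\big|<\delta_t/2 .
\]
Thus any lag $t>1/\varepsilon$ identifies the partition by a direct comparison of entries. This includes degrees for which, by Corollary \ref{cor:threshold}, the synchronous covariance has no block approximation. That corollary concerns entrywise approximation only, and does not exclude other ways of recovering the communities below the threshold.

\appendix

\section{Expansion of the firing statistics}\label{app:exp}

Put
\[
\omega:=d^{-1/2},\qquad\psi_r:=(nd^r)^{-1/2}+d^{-r},
\]
and note that $\psi_{r+1}\le\omega\psi_r$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le n^\gamma y$ w.o.p.\ for every $\gamma>0$. Such bounds are uniform over vertex indices, so they hold for all indices simultaneously. The next lemma is proved in Appendix \ref{app:Delta}.

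\begin{lemma}\label{lem:basic}
Let $u$ be a deterministic vector and $Q$ a deterministic diagonal matrix, both with bounded entries. Let $\Delta_1,\Delta_2\in\{\Delta,\Delta^\top\}$.
\begin{itemize}
\item[(a)] $\|\Delta_1\|_\infty\le K$ w.o.p., and $\|\Delta\|_2\prec\omega$.
\item[(b)] $\|\Delta_1u\|_\infty\prec\omega$, $\ \|\Delta_1Q\Delta_2u\|_\infty\prec\omega^2$, and $n^{-1}\one_n^\top Q\Delta u\prec\omega^2$.
\item[(c)] $\|\Delta^r\|_{\max}\prec\psi_r$ for fixed $r\geq1$, and $\|\Delta\, d_0(\Delta Q\Delta^\top)\|_{\max}\prec\psi_3$.
\item[(d)] If $i\ne j$, then $\sum_l|\Delta_{il}\Delta_{jl}|\prec n^{-1}+d^{-2}$ and $\sum_l\Delta_{il}\Delta_{jl}(Q\Delta u)_l\prec\omega\psi_2$.
\end{itemize}
\end{lemma}

In particular, $B$ is admissible w.o.p., with $\gamma=\varepsilon/3$. All our theorems rest on the following expansion.

\begin{proposition}\label{prop:exp}
We have $\|m-\hat z-\Delta\hat z\|_\infty\prec\omega^2$. Let $\Pi^{(0)}:=\Delta\Vb\Delta^\top$, and let $\Pi^{(t)}:=\Delta^t\Vb$ for $t\ge2$. For fixed $t\ne1$ and $(i,j)\in C_a\times C_b$, with $i\ne j$ if $t=0$,
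\begin{equation}\label{eq:exp}
\Sigma^{(t)}_{ij}=\frac{\Gamma^{(t)}_{ab}+(\Delta\hat f)_i+(\Delta\hat g+\Delta^\top\hat h)_j}n+\Pi^{(t)}_{ij}+O_\prec\Big(\frac{\omega^2}n+\omega\psi_\tau\Big).
\end{equation}
For $t=1$ and $(i,j)\in C_a\times C_b$,
\begin{equation}\label{eq:exp1}
\Sigma^{(1)}_{ij}=B_{ij}\big(\xi_b+(1-2z_b)(\Delta\hat z)_j\big)+\frac{(W\Psi)_{ab}+(\Delta\hat f)_i+(\Delta\hat g)_j}n+O_\prec(d^{-2}).
\end{equation}
\end{proposition}

\begin{proof}
Matrix errors are measured in max norm, using $\|YY'^\top\|_{\max}\le\|Y\|_\infty\|Y'\|_{\max}$. Every estimate below follows deterministically from Proposition \ref{prop:fixed} and finitely many instances of Lemma \ref{lem:basic}. Hence the bounds containing powers of $\theta$ hold for all exponents simultaneously.

\emph{Step 1: the mean.} Since $\hat z=\hat\lambda+\Bb\hat z$,
\[
(I-B)^{-1}\hat\lambda-\hat z=(I-B)^{-1}\Delta\hat z=\Delta\hat z+(I-B)^{-1}(\Bb\Delta\hat z+\Delta^2\hat z).
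\]
The last term is $O_\prec(\omega^2)$ by Lemma \ref{lem:basic}(b), which proves the first claim. Consequently,
\begin{equation}\label{eq:E}
E:=D-\Vb=E'+O_\prec(\omega^2),\qquad E':=\diag\big((1-2\hat z_i)(\Delta\hat z)_i\big)=O_\prec(\omega).
\end{equation}
By Lemma \ref{lem:basic}(a,b), the community averages of $E_{ii}$ and the vectors $\Delta E\one_{C_c}$ are $O_\prec(\omega^2)$.

\emph{Step 2: powers of $B$.} Expand $(\Bb+\Delta)^r$ according to the first and last occurrence of $\Bb$:
\[
B^r=\Delta^r+\sum_{p+q\le r-1}\Delta^pQ_{r-p-q}\Delta^q,\qquad Q_1:=\Bb,\quad Q_s:=\Bb B^{s-2}\Bb\ \ (s\ge2).
\]
Each $Q_s$ is constant on blocks. Now expand $B^{s-2}$ according to the first and last occurrence of $\Delta$. For terms with one $\Delta$, use $\|\Bb\Delta\Bb\|_{\max}\prec\omega^2/n$. For terms with at least two, use $\|\Bb Y\Bb\|_{\max}\le K\|Y\|_2/n$ and $\|\Delta\|_2\prec\omega$. This gives $Q_s=\Bb^s+O_\prec(\theta^s\omega^2/n)$.

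For any matrix $Q$ constant on blocks, Lemma \ref{lem:basic}(b) gives
\[
\|\Delta^pQ\Delta^q\|_{\max}\prec\theta^{p+q}\omega^{(p\wedge2)+(q\wedge2)}\|Q\|_{\max}.
\]
Only the terms with $p+q\le1$ therefore remain, and for $r\ge1$,
\begin{equation}\label{eq:power}
B^r=\Delta^r+\Bb^r+F_r+O_\prec(\theta^r\omega^2/n),\qquad F_r:=1_{\{r\ge2\}}\big(\Delta\Bb^{r-1}+\Bb^{r-1}\Delta\big)=O_\prec(\theta^r\omega/n).
\end{equation}

\emph{Step 3: products.} For $r,s\ge1$, insert \eqref{eq:E} and \eqref{eq:power} in $B^rD(B^s)^\top$. The following terms, and their mirror images, are $O_\prec(\theta^{r+s}\omega^2/n)$:
\begin{itemize}
\item terms containing the remainder in \eqref{eq:power}, or two of $F_r,E,F_s$, by their sizes alone;
\item $\Bb^rE(\Bb^s)^\top$ and $\Delta^rE(\Bb^s)^\top$, by the last sentence of Step 1;
\item $\Delta^r\Vb F_s^\top$ and, for $r\ge2$, both $\Delta^r\Vb(\Bb^s)^\top$ and $\Bb^{r-1}\Delta\Vb(\Bb^s)^\top$, by Lemma \ref{lem:basic}(b).
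\end{itemize}
Up to this error,
\[
B^rD(B^s)^\top=\Delta^rD(\Delta^s)^\top+\Bb^r\Vb(\Bb^s)^\top+\Delta\Bb^{r-1}\Vb(\Bb^s)^\top+\Bb^r\Vb(\Bb^{s-1})^\top\Delta^\top .
\]
It remains to consider $s=0$. For $t=0$ this term is diagonal. For $t=1$ it is $BD=B\Vb+BE'+O_\prec(d^{-2})$. For $t\ge2$ it is
\[
B^tD=\Delta^tD+\Bb^t\Vb+\Delta\Bb^{t-1}\Vb+\Bb^tE'+\Bb^{t-1}\Delta\Vb+O_\prec(\theta^t\omega^2/n).
\]
We sum over $s$, using $\Bb^r\Vb(\Bb^s)^\top=\blk{W^r\Lambda(W^s)^\top}$ for $r+s\ge1$. For $t\neq1$ this gives
\begin{multline}\label{eq:uniform}
\Sigma^{(t)}=\blk{\Gamma^{(t)}}+\Delta\blk{\Gamma^{(t-1)}}+\blk{\Gamma^{(t+1)}}\Delta^\top+1_{\{t\ge2\}}\big(\Bb^tE'+\Bb^{t-1}\Delta\Vb\big)\\
+\sum_{s\ge0}\Delta^{t+s}D(\Delta^s)^\top+O_\prec(\theta^t\omega^2/n)+O(e^{-n^{\varepsilon/6}}).
\end{multline}
The $(i,j)$ entry of the first line is the fraction in \eqref{eq:exp}. For $t=1$ we obtain in the same way the right side of \eqref{eq:exp1}, plus $\sum_{s\ge1}\Delta^{1+s}D(\Delta^s)^\top$.

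\emph{Step 4: terms without $\Bb$.} For fixed $q\geq1$ and all $t+s\ge q$, Lemma \ref{lem:basic}(c) gives
\begin{equation}\label{eq:tail}
\Delta^{t+s}D(\Delta^s)^\top=O_\prec(\theta^{t+2s}\psi_q).
\end{equation}
For $t\ge2$, take $q=t+1$ and use $\Delta^tE=O_\prec(\omega\psi_t)$ to obtain \eqref{eq:exp}.

For $t\le1$, take $q=3$ and let $Y:=\Delta D\Delta^\top$. The diagonal of $Y$ is $O_\prec(\omega^2)$. Since $\omega^2(n^{-1}+d^{-2})\le\omega\psi_2$, Lemma \ref{lem:basic}(c,d) and \eqref{eq:E} give
\[
d_0(Y)=d_0(\Pi^{(0)})+O_\prec(\omega\psi_2),\qquad \Delta\,d_0(Y)=O_\prec(\omega\psi_2).
\]
Splitting $Y$ into its diagonal and off-diagonal parts, we find
\[
d_0(\Delta Y\Delta^\top)=O_\prec(\omega\psi_2),\qquad \Delta Y=O_\prec(d^{-2}+\omega\psi_2).
\]
The first bound completes the case $t=0$. The second completes the case $t=1$, because $\omega\psi_2\le2d^{-2}$.
\end{proof}

\section{Asymptotics for the mean, the variance and the one-lag covariance}

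We use the following case of the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}. Suppose that random vectors $T$, of fixed dimension, satisfy
\begin{equation}\label{eq:mgf}
\Ex\, n^{2u\cdot T}=n^{\sum_qu_q^2\varsigma_q^2+o(1)}\qquad\text{for every fixed }u .
\end{equation}
Then $T$ obeys the large deviation principle with speed $\log n$ and good rate function $\mathcal J(y)=\sum_qy_q^2/\varsigma_q^2$. Here $0/0=0$, and $y^2/0=\infty$ for $y\neq0$.

Let $Y$ be a sum of independent centered variables, uniformly bounded by $o(\sca/\sqrt{\log n})$, with $\Var Y=(\varsigma^2+o(1))\sca^2$. A second order expansion of the logarithmic moment generating function of each summand shows that
\begin{equation}\label{eq:MD}
T=Y/(\sca\sqrt{2\log n})\quad\text{satisfies \eqref{eq:mgf}}.
\end{equation}
Apply this, with $\sca=\omega$, to the independent rows of $\Delta$. For any $y\in\mathbb R^k$, a union bound gives
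\begin{equation}\label{eq:rowup}
\max_{i\in C_a}|(\Delta\hat y)_i|\le\omega\sqrt{2\log n}\,\big([y]_a+o_\Pb(1)\big).
\end{equation}
Next, let $\eta,\delta\in(0,1)$. Let $I\subset C_a$ have $\lfloor n^{1-\eta}\rfloor$ elements, and let $P$ be a deterministic coordinate projection deleting $o(n)$ coordinates. Then
\begin{equation}\label{eq:rowlow}
\#\big\{i\in I:(\Delta P\hat y)_i>\omega\sqrt{2\log n}\,((1-\eta)[y]_a-\delta)\big\}\to\infty
\end{equation}
in probability, since each $i$ qualifies independently with probability at least $n^{-(1-\eta)^2-o(1)}$.

\begin{proof}[Proof of Theorem \ref{thm:mean}]
By Proposition \ref{prop:exp}, for $i\in C_a$ we have $m_i-z_a=(\Delta\hat z)_i+O_\prec(\omega^2)$. Hence $v_i-\xi_a=(1-2z_a)(\Delta\hat z)_i+O_\prec(\omega^2)$. Apply \eqref{eq:rowup}, and \eqref{eq:rowlow} with no coordinate deleted and $\eta,\delta$ arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
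Fix a block and write $g^w:=\iota g+w(1-2z_b)z$. By \eqref{eq:exp1} and \eqref{eq:rowup}, the error at $(i,j)$, multiplied by $d$, is uniformly
\[
\iota(\Delta\hat f)_i+(\Delta\hat g^{w_{ij}})_j+o_\Pb(\omega\sqrt{\log n}).
\]
The map $w\mapsto|(\Delta\hat g^w)_j|$ is convex. The upper bound thus follows from \eqref{eq:rowup}, applied to $f$ and to $g^w$ for $w=\min\Omega_{ab}$ and $w=\max\Omega_{ab}$.

For the lower bound, fix $w\in\Omega_{ab}$, $\eta\in(0,\varepsilon)$ and $\delta\in(0,1)$. Take disjoint sets $I\subset C_a$ and $J\subset C_b$ of size $\lfloor n^{1-\eta}\rfloor$, and let $P$ delete $I\cup J$. By Bennett's inequality \eqref{eq:bennett}, replacing $\Delta$ by $\Delta P$ in the last display costs $O_\prec(\omega n^{-\eta/2}+\omega^2)$.

With high probability some $j\in J$ qualifies in \eqref{eq:rowlow} for $y=g^w$; take the first. Let $I'\subset I$ be the set qualifying for $y=\iota f$. Then $|I'|d/n\to\infty$ in probability: if $d=n$ this is \eqref{eq:rowlow}, and otherwise $I'=I$. The weights on $I\times J$ are independent of $\Delta P$, and each lies within $\delta$ of $w$ with probability at least $c(\delta)d/n$, where $c(\delta)>0$. So with high probability $|w_{ij}-w|<\delta$ for some $i\in I'$. By \eqref{eq:rowup}, the normalized error at this pair is at least $(1-\eta)(\iota[f]_a+[g^w]_b)-K\delta$. Let $\eta,\delta\to0$.
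\end{proof}

\section{The covariance matrices above the threshold}

Fix $t\ne1$, a block $(a,b)$ and $\eta\in(0,1)$, and write $\sca=\sca_t$. Let $\mathcal I\subset[n]$ be deterministic, with $|\mathcal I|\le2n^{1-\eta}$, and let $P$ be the projection deleting $\mathcal I$. For $i\in\mathcal I\cap C_a$ and $j\in\mathcal I\cap C_b$, distinct if $t=0$, define
\[
U_i:=\frac{(\Delta P\hat f)_i}n,\qquad V_j:=\frac{(\Delta P\hat g+\Delta^\top P\hat h)_j}n,\qquad
Z_{ij}:=\begin{cases}(\Delta P\Vb\Delta^\top)_{ij},&t=0,\\ \xi_b\big((\Delta P)^{t-1}\Delta\big)_{ij},&t\ge2.\end{cases}
\]
Let $R_i$ be row $i$ of $\Delta P$. Let $R'_j$ consist of column $j$ of $P\Delta$ and, if $j\ne i$, row $j$ of $\Delta P$. Then $P\Delta P$, $R_i$ and $R'_j$ are independent.

Given $P\Delta P$ and $R_i$, the variable $Z_{ij}$ is linear in $R'_j$. For $t\ge2$ it equals $\sum_lx_l\Delta_{lj}$, where $x$ is row $i$ of $\xi_b(\Delta P)^{t-1}$. For $t=0$ it equals $\sum_lx_l\Delta_{jl}$, where $x$ is row $i$ of $\Delta P\Vb$. The following lemma is proved in Appendix \ref{app:Delta}.

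\begin{lemma}\label{lem:dec}
There is $\gamma>0$ with the following property. For every $C$ there is $K$ such that, for large $n$ and with probability at least $1-n^{-C}$,
\begin{equation}\label{eq:dec}
\big|\Sigma^{(t)}_{ij}-n^{-1}\Gamma^{(t)}_{ab}-U_i-V_j-Z_{ij}\big|+d^{-1}\|x\|_\infty\le Kd^{-\tau}+n^{-\gamma}\sca .
\end{equation}
Moreover, w.o.p.,
\begin{equation}\label{eq:dec2}
\Var(Z_{ij}\mid P\Delta P,R_i)=\frac{\kappa_3^2+o(1)}{nd^\tau},\qquad \|x\|_1\le K,\qquad \max_c\Big|\sum_{l\in C_c}x_l\Big|=o(1).
\end{equation}
These bounds are uniform in $\mathcal I,i,j$. They also hold with the roles of $R_i$ and $R_j'$ exchanged.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Let $\sigma$ be the argument of $\Phi$ for the block $(a,b)$. Passing to a subsequence, we may assume that $\omega/(n\sca)$ converges, so that $\sigma/\sca\to\varsigma$. Divide the entries of $\Sigma^{(t)}-\blk{\Gamma^{(t)}}$ in this block by $\sca\sqrt{2\log n}$. We show that their maximum tends to $\Phi(\varsigma)$ and their minimum to $-\Phi(\varsigma)$. This proves both assertions, since the best constant approximation on a block has error equal to half the oscillation. The two extremes are treated identically, so we consider the maximum.

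\emph{Step 1: a large deviation principle.} Put $T_{ij}:=(U_i,V_j,Z_{ij})/(\sca\sqrt{2\log n})$. The hypothesis on $d$ gives $d^{-\tau}=o(\sca/\sqrt{\log n})$. Thus the left side of \eqref{eq:dec} is $o(\sca/\sqrt{\log n})$ w.o.p. In particular, the normalized entry is the sum of the coordinates of $T_{ij}$, up to $o(1)$.

Let $i\ne j$. Let $\mathcal G_i$ be the event, determined by $(P\Delta P,R_i)$, that this bound on $\|x\|_\infty$ and \eqref{eq:dec2} hold, with fixed null sequences in place of the $o(1)$ terms. Define $\mathcal G'_j$ symmetrically. On $\mathcal G_i$, the last bound in \eqref{eq:dec2} shows that the conditional covariance of $V_j$ and $Z_{ij}$ is $o(1/(n^2d))=o(\sca^2)$. Also $\Var V_j=\sigma_2^2+o(\sca^2)$. Hence \eqref{eq:MD} gives, uniformly on $\mathcal G_i$,
\begin{equation}\label{eq:cond}
\Ex\big[n^{2(u_2T_{ij,2}+u_3T_{ij,3})}\mid P\Delta P,R_i\big]=n^{u_2^2\varsigma_2^2+u_3^2\varsigma_3^2+o(1)} .
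\end{equation}
The symmetric statement holds on $\mathcal G'_j$ for the coordinates $1$ and $3$.

By \eqref{eq:MD} and the Cauchy--Schwarz inequality, $\Ex[n^{2u_1T_{ij,1}};\mathcal G_i]=n^{u_1^2\varsigma_1^2+o(1)}$. So $T_{ij}$, conditioned on $\mathcal G_i$, satisfies \eqref{eq:mgf}. Since $\mathcal G_i$ holds w.o.p., $T_{ij}$ obeys the large deviation principle with rate $\mathcal J$.

We also need a conditional version. Let $\pi_n:=\Pb((\mathcal G_i\cap\mathcal G'_j)^c)$. Call a value of $P\Delta P$ \emph{regular} if the conditional probability of this complement is at most $\sqrt{\pi_n}$. By Markov's inequality, $P\Delta P$ is regular w.o.p. The argument above applies conditionally on any sequence of regular values.

\emph{Step 2: upper bound.} Fix $\delta>0$. For $i\neq j$ take $\mathcal I=\{i,j\}$, so that the law of $T_{ij}$ does not depend on the pair. On the points at distance at least $\delta$ from $\{\mathcal J\le2\}$, the infimum of $\mathcal J$ exceeds $2$. By a union bound over pairs, with high probability all $T_{ij}$ lie within $\delta$ of $\{\mathcal J\le2\}$.

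Up to $O(1/(nd))$, the variable $U_i$ does not depend on $j$, nor $V_j$ on $i$. By \eqref{eq:MD} and a union bound over only $n$ indices, with high probability $|T_{ij,q}|\le\varsigma_q+\delta$ for $q=1,2$ and all pairs. As $\delta\to0$, these three constraints give the bound $\Phi(\varsigma)$, by compactness.

For $t\geq2$ and $i=j$, take $\mathcal I=\{i\}$ and move the term containing $g$ from $V_i$ to $U_i$. Step 1 then applies with new parameters satisfying $\varsigma_1'^2+\varsigma_2'^2\le(\varsigma_1+\varsigma_2)^2$. A union bound over the $n$ diagonal entries bounds them by $((\varsigma_1+\varsigma_2)^2+\varsigma_3^2)^{1/2}+o_\Pb(1)$. This square root is at most $\Phi(\varsigma)$, as one sees by taking $x_1=x_2$ and $x_1^2+x_3^2=1$ in \eqref{eq:Phi}.

\emph{Step 3: lower bound.} Take $y\in[0,\infty)^3$ with $y_1,y_2<1$ and $\|y\|_2^2<2$, and with $y_q=0$ whenever $\varsigma_q=0$. Choose $\eta$ so that $y_1^2,y_2^2<1-\eta$ and $\|y\|_2^2<2-2\eta$. Let $\mathcal I=I\cup J$, where $I\subset C_a$ and $J\subset C_b$ are disjoint and have size $\lfloor n^{1-\eta}\rfloor$.

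Condition on a regular value of $P\Delta P$. The families $(R_i)_{i\in I}$ and $(R'_j)_{j\in J}$ are independent, and each is i.i.d. Define
\[
H_{ij}:=\mathcal G_i\cap\mathcal G'_j\cap\{T_{ij,q}>\varsigma_qy_q-\delta\text{ for }q=1,2,3\}.
\]
Step 1 gives $p:=\Pb(H_{ij})\ge n^{-\|y\|_2^2-o(1)}$. Markov's inequality and \eqref{eq:cond}, with $u_q=y_q/\varsigma_q$, give
\[
\Pb(H_{ij}\mid R_i)\le n^{-y_2^2-y_3^2+K\delta+o(1)},\qquad \Pb(H_{ij}\mid R'_j)\le n^{-y_1^2-y_3^2+K\delta+o(1)} .
\]
Let $N$ count the pairs in $I\times J$ for which $H_{ij}$ occurs. Two such events are independent if they share no index. If they share one index, they are independent given the corresponding $R_i$ or $R'_j$. Therefore
\[
\frac{\Var N}{(\Ex N)^2}\le\frac1{|I||J|p}+\frac{n^{y_1^2+K\delta+o(1)}}{|I|}+\frac{n^{y_2^2+K\delta+o(1)}}{|J|},
\]
which tends to zero for small $\delta$. So with high probability some normalized entry exceeds $\varsigma\cdot y-4\delta$. The supremum of $\varsigma\cdot y$ over the permitted $y$ is $\Phi(\varsigma)$.
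\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
The case $t=t_0$ follows from Theorem \ref{thm:above}. For $t>t_0$, use \eqref{eq:uniform}. By \eqref{eq:tail} with $q=t_0+1$, the sum over $s$ is $O_\prec(\theta^t\omega\sca_{t_0})$. The vectors $f,g,h$ are $O(\theta^t)$. By \eqref{eq:MD}, with high probability all entries of $\Delta\one_{C_c}$ and $\Delta^\top\one_{C_c}$ are $O(\omega\sqrt{\log n})$. Hence the linear terms are $O(\theta^t\sca_{t_0}\sqrt{\log n})$, simultaneously for all $t$.
\end{proof}

\section{The covariance matrices below the threshold}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Put $\mu:=d^\tau/n$ and $y:=(\log n)/\mu$. Then $y$, $\ell$ and $\ell/\mu=y/\log(2+y)$ are bounded away from zero, and $d=o(n)$. Since $\sca=(\omega\mu+\sqrt\mu)d^{-\tau}$, the right side of \eqref{eq:dec} is $O(d^{-\tau})$. The linear terms are $O_\prec(\omega/n)$, hence $o(d^{-\tau})$ w.o.p. By Lemma \ref{lem:dec} with $\eta=1/2$, outside an event of probability $O(n^{-3})$,
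\begin{equation}\label{eq:red}
d^\tau\big(\Sigma^{(t)}_{ij}-n^{-1}\Gamma^{(t)}_{ab}\big)=d^\tau Z_{ij}+O(1).
\end{equation}
Also, outside a set of values of $(P\Delta P,R_i)$ of probability $O(n^{-3})$, the variable $d^\tau Z_{ij}$ is conditionally a sum of independent centered variables $\zeta_l$ with
\begin{equation}\label{eq:zeta}
|\zeta_l|\le K,\qquad\sum_l\Ex|\zeta_l|\le K\mu,\qquad \frac\mu K\le\sum_l\Ex\zeta_l^2\le K\mu,\qquad \Ex\zeta_l^2\le \frac{Kd}n .
\end{equation}
The lower bound on the variance uses $\kappa_3>0$.

\emph{Upper bound.} Take $\mathcal I=\{i,j\}$. We have $\log(1+\ell/\mu)\ge K^{-1}\log(2+y)$. Hence \eqref{eq:bennett} gives $\Pb(|\sum_l\zeta_l|\ge K'\ell)\le n^{-3}$ for a large constant $K'$. Conclude by \eqref{eq:red} and a union bound.

\emph{Lower bound when $\ell\ge\ell_0$,} where $\ell_0$ is a large constant chosen below. Let $\tilde\zeta_l$ be the difference of $\zeta_l$ and an independent copy. These symmetric variables also satisfy \eqref{eq:zeta}, with a larger $K$. Put $c_1:=1/(2K^2)$ and $q_l:=\Pb(|\tilde\zeta_l|\ge c_1)$. Then
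\[
\frac\mu K\le\sum_l\Ex\tilde\zeta_l^2\le c_1K\mu+K^2\sum_lq_l,
\]
so $\sum_lq_l\ge c_2\mu$ for a constant $c_2>0$. Moreover, $\max_lq_l=O(d/n)=o(1\wedge(\mu/\log n))$.

Let $1\le L\le\log n$ be an integer and put $q_*:=1\wedge(c_2\mu/(2L))$. We can greedily form $L$ disjoint groups of indices, each with $\sum q_l\ge q_*$. Each group independently contains an index with $|\tilde\zeta_l|\ge c_1$, with probability at least $q_*/2$. Given the absolute values, select one such index per group. The selected terms are all positive with probability $2^{-L}$, and the sum of the others is nonnegative with probability at least $1/2$. Undoing the symmetrization gives
\[
\Pb\Big(\Big|\sum_l\zeta_l\Big|\ge\frac{c_1L}2\Big)\ge\frac14\Big(\frac{q_*}4\Big)^L\ge\exp\big(-KL\log(2+y)\big).
\]
Take $L=\lfloor c_0\ell\rfloor$, with $c_0$ small and $\ell_0\geq1/c_0$. The right side is then at least $n^{-1/4}$.

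Fix $i\in C_1$ and $J\subset C_1\setminus\{i\}$ with $|J|=\lfloor\sqrt n\rfloor$, and let $\mathcal I=J\cup\{i\}$. The variables $Z_{ij}$, $j\in J$, are conditionally i.i.d. With high probability, one of them satisfies $d^\tau|Z_{ij}|\ge c_0c_1\ell/4$. By Chebyshev's inequality and independence, with high probability another satisfies $d^\tau|Z_{ij}|\le K\sqrt\mu\le K\sqrt\ell$. Thus \eqref{eq:red} gives
\[
2d^\tau\Err_t^*\ge c_0c_1\ell/4-K\sqrt\ell-K .
\]
The constants do not depend on $\ell_0$, so this suffices when $\ell_0$ is large.

\emph{Lower bound when $\ell<\ell_0$.} Along such $n$ we have $\mu\to0$. By \eqref{eq:exp}, the error at $(i,j)$ is $\Pi^{(t)}_{ij}+o(d^{-\tau})$ w.o.p. Fix $i\in C_1$ and let $j$ range over $C_1$, omitting $i$ if $t=0$. We claim that, with high probability,
\[
\sum_j|\Pi^{(t)}_{ij}|\le K,\qquad K^{-1}d^{-\tau}\le\sum_j(\Pi^{(t)}_{ij})^2\le Kd^{-\tau}.
\]
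The first bound follows from Lemma \ref{lem:basic}(a). For $t\ge2$, the second follows from Lemma \ref{lem:prod}(a). For $t=0$, condition on row $i$ of $\Delta$. The $\Pi^{(0)}_{ij}$ are then independent, and each is a sum of independent centered terms bounded by $Kd^{-2}$. By Lemma \ref{lem:prod}(a) with $r=1$, their variances are w.o.p.\ of order $\mu d^{-4}$, so their fourth moments are $O(\mu d^{-8})$. The sum of squares has mean of order $d^{-2}$ and variance $O(d^{-6})$, which proves the claim.

The claim gives $\max_j|\Pi^{(t)}_{ij}|\ge K^{-2}d^{-\tau}$, while $\min_j|\Pi^{(t)}_{ij}|=O(\sqrt\mu\,d^{-\tau})=o(d^{-\tau})$. Hence $d^\tau\Err_t^*$ is bounded below by a positive constant, as required.
\end{proof}

\section{On the centered interaction matrix}\label{app:Delta}

The entries of $\Delta$ are independent and centered, with $|\Delta_{ij}|\le K/d$ and $\Ex|\Delta_{ij}|\le K/n$. Hence $\Ex|\Delta_{ij}|^q\le K^qd^{1-q}/n$ for $q\geq1$. These properties also hold for $\Delta^\top$, and so do Lemmas \ref{lem:walks} and \ref{lem:prod} below.

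Let $Y$ be a sum of independent centered variables bounded by $\mathsf b$, with $\Var Y\le\mathsf v$. Bennett's inequality \cite[Theorem 2.9]{BLM} implies
\begin{equation}\label{eq:bennett}
\Pb(|Y|\ge x)\le2\exp\Big(-\frac x{2\mathsf b}\log\Big(1+\frac{\mathsf bx}{\mathsf v}\Big)\Big).
\end{equation}
Consequently, for all $\gamma,C>0$ there is $K$ such that, for large $n$,
\begin{equation}\label{eq:bennett2}
\Pb\big(|Y|>K\mathsf b+n^\gamma\sqrt{\mathsf v}\big)\le n^{-C}.
\end{equation}
Indeed, if $\mathsf b\ge n^{\gamma/2}\sqrt{\mathsf v}$, then \eqref{eq:bennett} gives the bound $2n^{-K\gamma/2}$. Otherwise, apply \eqref{eq:bennett} with $n^{\gamma/2}\sqrt{\mathsf v}$ in place of $\mathsf b$. In particular, $Y\prec\mathsf b+\sqrt{\mathsf v}$.

\begin{lemma}\label{lem:walks}
Fix $r\ge1$ and $s\ge0$, and let $i,j\in[n]$. Consider pairs of walks $i=i_0,\dots,i_r$ and $j=j_0,\dots,j_s$ such that $i_r=j_s$ and, if $s\ge1$, $i_{r-1}\ne j_{s-1}$. Give such a pair the weight $\prod_q\Delta_{i_{q-1}i_q}\prod_q\Delta_{j_{q-1}j_q}$. Any sum of these weights with bounded deterministic coefficients is $O_\prec(\psi_{r+s})$.
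\end{lemma}

\begin{proof}
Let $L=r+s$, and expand the $2p$-th moment as a sum over $2p$ pairs of walks. Suppose that a term uses $e$ distinct directed edges and $\nu$ vertices other than $i,j$. Its expectation vanishes unless every edge is repeated, which forces $e\le pL$. In that case it is $O((d/n)^ed^{-2pL})$.

Reveal the pairs one at a time, regarding $i,j$ as old from the start. Suppose that a pair contains $\nu'\ge1$ new vertices, so that $\nu'\le L-1$. Each of them is the head of a new edge. If the common endpoint is new, it is the head of two distinct new edges. If it is old, one of the walks steps from a new vertex to an old one. Either way, the pair has at least $\nu'+1\ge\nu'L/(L-1)$ new edges. Hence $\nu\le e(1-1/L)$.

There are $O(n^\nu)$ terms with a given $\nu$. The moment is therefore at most
\[
K_p\max_{0\le e\le pL}(d^L/n)^{e/L}d^{-2pL}\le K_p\psi_L^{2p}.
\]
Apply Markov's inequality with $p$ large.
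\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) The absolute row and column sums have bounded means, and their fluctuations are $O_\prec(\omega)$ by \eqref{eq:bennett2}. For the operator norm, we use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. For independent centered entries bounded by $\mathsf b$, whose variances have row and column sums at most $\mathsf v$, it gives
\[
\Pb(\|\Delta\|_2\ge x)\le2n\exp\big(-x^2/(2\mathsf v+2\mathsf bx/3)\big).
\]
Here $\mathsf b,\mathsf v\le K/d$.

(b) The first and third bounds follow from \eqref{eq:bennett2}, as $(nd)^{-1/2}\le\omega^2$. For the second, we may assume $\Delta_1=\Delta$. Fix $i$, and obtain $\Delta_2'$ from $\Delta_2$ by setting all variables $\Delta_{il}$ to zero. Then $\Delta_2'u=O_\prec(\omega)$ is independent of row $i$, so $(\Delta Q\Delta_2'u)_i\prec\omega^2$. The omitted term is $\Delta_{ii}Q_{ii}(\Delta u)_i$ or $u_i\sum_lQ_{ll}\Delta_{il}^2$. Both are $O(\|\Delta\|_\infty/d)$.

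(c) These are the cases $(r,0)$ and $(2,1)$ of Lemma \ref{lem:walks}.

(d) The first sum has mean $O(1/n)$ and fluctuations $O_\prec(\psi_2)$, and $\psi_2\le2(n^{-1}+d^{-2})$. In the second, the terms $l=i,j$ are $O_\prec(\omega d^{-2})$. For the rest, condition on the rows other than $i,j$ and apply \eqref{eq:bennett2}.
\end{proof}

The factor $n^\gamma$ hidden in $\prec$ is too large near the threshold. Part (b) of the next lemma removes it from the term $d^{-r}$. Let $\mathsf S:=(\Var\Delta_{ij})_{i,j}$.

\begin{lemma}\label{lem:prod}
Fix $r\geq1$. Let $P_1,\dots,P_{r-1}$ be deterministic coordinate projections and put $M_r:=\Delta P_1\Delta\cdots P_{r-1}\Delta$. The following hold uniformly in the projections and indices.
\begin{itemize}
\item[(a)] For deterministic $u$ with bounded entries,
\[
\sum_l(M_r)_{il}^2u_l=(\mathsf SP_1\mathsf S\cdots P_{r-1}\mathsf Su)_i+O_\prec(\omega d^{-r}).
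\]
\item[(b)] Let $\chi^2:=\omega+\min_s\operatorname{rank}(P_s)/n$, with $\chi:=1$ if $r=1$. For all $\gamma,C>0$ there is $K$ such that, for large $n$ and with probability at least $1-n^{-C}$,
\[
|(M_r)_{ij}|\le Kd^{-r}+n^\gamma\chi\,(nd^r)^{-1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Both parts are proved by induction on $r$.

(a) For $r=1$, use \eqref{eq:bennett2} with $\mathsf b=Kd^{-2}$ and $\mathsf v=Kd^{-3}$. For $r\ge2$, let $x$ be row $i$ of $M_{r-1}P_{r-1}$. The sum equals
\[
\sum_qx_q^2\sum_l\Delta_{ql}^2u_l+\sum_{q\ne q'}\sum_lx_qx_{q'}\Delta_{ql}\Delta_{q'l}u_l .
\]
By Lemma \ref{lem:walks}, the second term is $O_\prec(\psi_{2r})$, and $\psi_{2r}\le2\omega d^{-r}$. Since $\|x\|_2^2\prec d^{1-r}$, the case $r=1$ shows that the first term is $\sum_qx_q^2(\mathsf Su)_q+O_\prec(\omega d^{-r})$. Apply the induction hypothesis to the bounded vector $dP_{r-1}\mathsf Su$.

(b) The case $r=1$ is deterministic. For $r\geq2$, obtain $P_s'$ from $P_s$ by also deleting the coordinate $j$, and define $M_s'$ accordingly. Splitting walks at their first interior visit to $j$ gives
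\[
(M_r)_{ij}=(M_r')_{ij}+\sum_{s=1}^{r-1}(M_s')_{ij}(P_s)_{jj}(\Delta P_{s+1}\cdots P_{r-1}\Delta)_{jj},
\]
where the last product contains $r-s$ factors $\Delta$. Use the induction hypothesis with $\gamma/4$ and $C+1$. Each term of the sum is then at most $Kd^{-r}+Kn^{\gamma/2}\omega(nd^r)^{-1/2}$ in absolute value, and $\omega\le\chi$.

Next, $(M_r')_{ij}=\sum_lx_l\Delta_{lj}$, where $x$ is row $i$ of $M'_{r-1}P'_{r-1}$. This vector is independent of column $j$ of $\Delta$. The entries of $\mathsf S$ are at most $K/(nd)$, so part (a) gives $\|x\|_2^2\prec\chi^2d^{1-r}$. The induction hypothesis bounds $\|x\|_\infty$. We may thus apply \eqref{eq:bennett2} conditionally on $x$, with exponent $\gamma/4$ and
\[
\mathsf b=Kd^{-r}+Kn^{\gamma/4}\omega(nd^r)^{-1/2},\qquad\mathsf v=n^{\gamma/2}\chi^2/(nd^r).
\]
This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
We compare with \eqref{eq:exp}, whose remainder is $O_\prec(\omega(\sca+d^{-\tau}))$. By \eqref{eq:bennett2}, inserting $P$ changes the linear terms by $O_\prec((n^{-\eta/2}+\omega)\omega/n)$.

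For $t=0$, we have $\Pi^{(0)}_{ij}-Z_{ij}=\sum_{l\in\mathcal I}\Delta_{il}\hat\xi_l\Delta_{jl}$. Apply \eqref{eq:bennett2} with $\mathsf b=Kd^{-2}$ and $\mathsf v=Kn^{-\eta}/(nd^2)$. For $t\ge2$, write
\[
\Delta^t-(\Delta P)^{t-1}\Delta=\sum_{s=1}^{t-1}(\Delta P)^{s-1}\Delta(I-P)\Delta^{t-s},
\]
and apply Lemma \ref{lem:prod}(b) to each term, with $\chi^2\le\omega+2n^{-\eta}$. The same lemma with $r=\tau-1$ gives $\|x\|_\infty/d\le Kd^{-\tau}+n^{\gamma'}\omega\sca$, for any fixed $\gamma'>0$. Since $\omega\le n^{-\varepsilon/2}$, this proves \eqref{eq:dec} for small $\gamma$.

The conditional variance is $\sum_lx_l^2\mathsf S_{lj}$ for $t\ge2$, and $\sum_lx_l^2\mathsf S_{jl}$ for $t=0$. Its asymptotics follow from Lemma \ref{lem:prod}(a), because $d\,\mathsf S=\blk{S\diag(\alpha)^{-1}+o(1)}$ and $|\mathcal I|=o(n)$. The other two bounds in \eqref{eq:dec2} follow from Lemma \ref{lem:basic}(a,b). To exchange $R_i$ and $R_j'$, transpose $\Delta$ if $t\ge2$, and exchange $i$ and $j$ if $t=0$.
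\end{proof}

\section{Proof of the auxiliary result}\label{app:fixed}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
(i) Choose $\rho(W)<\theta_1<\theta_2<1$, and define
\[
|u|:=n^{-1/2}\|u\|_2,\qquad |u|_*:=\sum_{r\ge0}\theta_1^{-r}|\Bb^ru| .
\]
Since $\Bb^r=\blk{W^r\diag(\alpha)^{-1}}$ for $r\geq1$, we have $|u|\le|u|_*\le K|u|$ and $|\Bb u|_*\le\theta_1|u|_*$. Hence $|Bu|_*\le\theta_2|u|_*$ for large $n$, and $\|B^r\|_2\le K\theta_2^r$.

Next, $\|\Delta^r\|_\infty\le K_0^r\wedge n^{1/2-\gamma r}\le K\theta_2^r$, and likewise for $\Delta^\top$. Finally, the bound on $\|B^r\|_\infty$ follows from
\[
B^r=\Delta^r+\sum_{s=0}^{r-1}\Delta^s\Bb B^{r-1-s},\qquad\|\Bb Y\|_\infty\le K\|Y\|_2 .
\]

(ii) Let $m^\circ:=(I-B)^{-1}\hat\lambda$. As $m^\circ-\hat z=(I-B)^{-1}\Delta\hat z$, part (i) gives $\|m^\circ-\hat z\|_\infty\le Kn^{-\gamma}$.

\medskip\noindent
\textbf{Claim.} From any initial state, $\hat\lambda+BX_n\in(0,1)^n$ with probability at least $1-Kn^2e^{-n^\gamma/K}$.

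\medskip\noindent
\textbf{Proof of the claim.} Define
\[
N_t:=X_t-\phi(X_{t-1}),\quad Y_t:=\sum_{s=1}^tB^{t-s}N_s,\quad y_t:=m^\circ+BY_t,\quad u_t:=X_t-m^\circ-Y_t .
\]
Then
\begin{equation}\label{eq:rec}
\hat\lambda+BX_t=y_t+Bu_t,\qquad u_{t+1}=\cl(y_t+Bu_t)-y_t .
\end{equation}
Ordered first by time and then by neuron, the $N_{j,s}$ are martingale differences bounded by one. The rows of $B$ have Euclidean norm at most $Kn^{-\gamma}$. By (i), the squared coefficients of the $N_{j,s}$ in $(BY_t)_i$ therefore sum to at most $Kn^{-2\gamma}$. By the Azuma--Hoeffding inequality, $\max_{t\le n}\|BY_t\|_\infty\le n^{-\gamma/2}$ with the probability stated in the claim. We work on this event, on which $\|y_t-\hat z\|_\infty=o(1)$ and $\|u_t\|_\infty\le2$ for all $t\le n$.

In a suitable norm, $F$ contracts a small open ball around $z$. By (S), the preimages of this ball under the iterates of $F$ form an increasing open cover of $[0,1]^k$. So the iterates converge to $z$ uniformly. Let $\hat F(x):=\cl(\hat\lambda+\Bb x)$, which applies $F$ to the community averages of $x$. This map is Lipschitz for $|\cdot|$, uniformly in $n$. By \eqref{eq:rec} and $\|\Delta\|_2=o(1)$, in the norm $|\cdot|$,
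\[
\hat z+u_0=X_0+o(1),\qquad \hat z+u_{t+1}=\hat F(\hat z+u_t)+o(1).
\]
Thus, for every $\eta>0$, there is a fixed time $t_1$ such that $|u_{t_1}|_*\le\eta$ for all large $n$ and all initial states.

We have $\|\Bb u\|_\infty\le K|u|$, and $z$ is interior. So if $\eta$ is small, $|u_t|_*\le\eta$ implies $y_t+\Bb u_t\in[0,1]^n$. Then \eqref{eq:rec} gives $|u_{t+1}-\Bb u_t|\le|\Delta u_t|$, and hence $|u_{t+1}|_*\le\theta_2|u_t|_*$. By induction, $u_n$ is exponentially small in $n$. Therefore $y_n+Bu_n\in(0,1)^n$, which proves the claim.

\medskip
From a state $x$ with $\phi(x)\in(0,1)^n$, every state can be reached in one step. The claim thus shows that the chain is irreducible. Consider its stationary version indexed by $\mathbb Z$, and put $e_t:=\phi(X_{t-1})-\hat\lambda-BX_{t-1}$. Then
\[
X_t-m^\circ=\sum_{s\ge0}B^sN_{t-s}+\sum_{s\ge0}B^se_{t-s}.
\]
The entries of $e_t$ are bounded, and the claim bounds the probability that $e_t\ne0$. So the second series has $L^2$ norm at most $Kn^2e^{-n^\gamma/K}$. The $N_t$ are centered and uncorrelated in time. Their covariance matrix $D$ is diagonal, with
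\[
D_{ii}=\Ex_B\big[\phi_i(X_0)(1-\phi_i(X_0))\big]=v_i-\Var_B\phi_i(X_0).
\]
This proves the formulas for $m$ and $\Sigma^{(t)}$, and shows that $\|\Sigma^{(0)}\|_2\le K$. Since truncation is $1$-Lipschitz,
\[
\Var_B\phi_i(X_0)\le(B\Sigma^{(0)}B^\top)_{ii}\le K\big(n^{-1}+\|\Delta\|_2^2\big),
\]
which completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BK} E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.} 16 (2006), 1--14.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CLO} J. Chevallier, E. L\"ocherbach and G. Ost. Inferring the dependence graph density of binary graphical models in high dimension. arXiv:2406.07066.
\bibitem{CO} J. Chevallier and G. Ost. Community detection for binary graphical models in high dimension. arXiv:2411.15627.
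\bibitem{CFIOP} T. H. N. Coelho, D. Figueiredo, G. Iacobelli, G. Ost and C. C. Pinto. First and second order firing statistics of large neuronal networks with community structure. arXiv:2610.41706.
\bibitem{DDH} D. Dahmen, M. Diesmann and M. Helias. Distributions of covariances as a window into the operational regime of neuronal networks. arXiv:1605.04153.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin. Spectral statistics of Erd\H{o}s--R\'enyi graphs I: local semicircle law. \emph{Ann. Probab.} 41 (2013), 2279--2375.
\bibitem{KMCC} M. Khabou, J. Marks, J. Corneck and E. A. K. Cohen. Poisson autoregression on a large network with a stochastic block model structure. arXiv:2610.05365.
\bibitem{LHD} M. Layer, M. Helias and D. Dahmen. Effect of synaptic heterogeneity on neuronal coordination. arXiv:2308.00421.
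\bibitem{MACLS} B. Martin, J. Agterberg, M. Cucuringu, A. Luati and F. Sanna Passino. Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.
\bibitem{Pernice} V. Pernice, B. Staude, S. Cardanobile and S. Rotter. How structure determines correlations in neuronal networks. \emph{PLoS Comput. Biol.} 7 (2011), e1002059.
\bibitem{SW} M. \v{S}ileikis and L. Warnke. Counting extensions revisited. arXiv:1911.03012.
\bibitem{Spencer} J. Spencer. Counting extensions. \emph{J. Combin. Theory Ser. A} 55 (1990), 247--255.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012), 389--434.
\bibitem{VZ} S. Vakhrushev and M. Zhukovskii. Maximum number of symmetric extensions in the random graph. arXiv:2306.06243.
\end{thebibliography}

\end{document}
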